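# Multicalibrated Survival Analysis from a Single Cohort: Fast Rates and Capacity-Free Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinical survival models should be calibrated on small subpopulations as well as on the whole population. Suttaket and Kok (2025) pose this requirement as a constrained optimization problem and give a near-optimality and feasibility theorem for it. Both of their errors are of order $\sqrt{d/\mathcal N}$, where $d$ is the capacity of the model class and $\mathcal N$ is the number of independent *cohorts*. The theorem is therefore vacuous for a single training set. We give a learner, ALUM, for the same problem. From $n$ records its excess loss is $\tilde O(d/n)$, however many subpopulations there are and however small they are. Its constraint violation does not depend on the model class. When a subpopulation has one cohort of $n_i$ records, tolerance $c_i$, and a constant fraction still at risk at the horizon, the violation is $\tilde O(\sqrt{c_i/n_i}+1/n_i)$. The general bound allows arbitrary censoring and needs no strictly feasible model. Examples show that the rates are sharp up to logarithms, and that no learner confined to mixtures of the model class can attain them.

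## 1. Introduction

A survival model can be accurate on average and still misstate the risk of a minority of patients. The GRADUATE model of Suttaket and Kok (2025) guards against this. It minimizes a likelihood-based loss while requiring each subpopulation's mean predicted curve to be close to its Kaplan–Meier (KM) curve.

Their Theorem 1 assumes that subpopulation $i$ supplies $\mathcal N_i$ independent cohorts of $N_i$ patients each. With probability $1-(3m+2)\beta$, it bounds the violation of constraint $i$ by

$$\rho_i=B\sqrt{\big(1+\log(4\tau(2\mathcal N_i)^d/\beta)\big)/\mathcal N_i},$$

and the distance between the empirical dual value and the optimum $P^*$ by

$$H\nu+\|\tilde\mu^*\|_1(\tau+1)\nu+(1+\kappa)\max_i\rho_i. \tag{1}$$

Here $m$ is the number of constraints, $\tau$ is the horizon, and $B$ bounds the loss and the constraints. The number $\nu$ is the accuracy with which the model class approximates hazards, $H$ is a Lipschitz constant, and $\|\tilde\mu^*\|_1$ and $\kappa$ are norms of Lagrange multipliers.

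This guarantee has three limitations. GRADUATE is trained with $\mathcal N_i=1$, where $\rho_i>B$. Every subpopulation pays for the full capacity $d$, which can far exceed its size. Finally, the loss bound is governed by the worst-sampled subpopulation and by the multipliers.

We remove all three with ALUM (*Aggregated Lagrangian with Unbounded Multipliers*). The paper makes three contributions.

- We show that the cohort-level KM constraint agrees, up to $O(1/N_i)$, with a constraint on the mean predicted curve. This holds under arbitrary censoring and lets us count patients rather than cohorts.
- We prove that one deterministic model has both excess loss $\tilde O(d/n)$ and a constraint violation free of $d$, $\nu$ and the multipliers (Theorem 1). To our knowledge this combination is new even for ordinary moment constraints.
- We give lower bounds for both rates and for the $1/N_i$ term, and show that the learner must be allowed to leave the model class.

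| | Statistical error in the loss | Constraint violation | Strict feasibility | KM constraint, one cohort |
|---|---|---|---|---|
| Suttaket and Kok (2025) | $(1+\kappa)\max_i\sqrt{d/\mathcal N_i}$ | $\sqrt{d/\mathcal N_i}$ | needed | vacuous |
| Chamon et al. (2023) | $(1+\kappa)\max_i\sqrt{d/n_i}$ | $\sqrt{d/n_i}$ | needed | not covered |
| Cotter et al. (2019) | $\sqrt{(d+m)/n}\,/\,$margin | $\sqrt{m/n}$ | margin $\gtrsim\sqrt{(d+m)/n}$ | not covered |
| ALUM | $d/n$ | $\sqrt{c_i/\bar n_i}+1/\bar n_i+1/N_i$ | not needed | covered |

*Table 1. Guarantees, omitting $B$ and logarithms. The effective sample size $\bar n_i$ is given in Definition 1.*

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 defines ALUM and Section 5 proves its guarantee. Section 6 compares the result with (1) and gives the lower bounds. Sections 7 and 8 cover implications and open questions.

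## 2. Related Work

The analysis of Suttaket and Kok follows the probably approximately correct constrained learning theory of Chamon and Ribeiro (2020) and Chamon et al. (2023). Elenter et al. (2024), Boero et al. (2025) and Rahimi et al. (2026) study when dual methods return feasible models. This line of work uses constraint qualifications, and its statistical bounds come from uniform convergence over the model class.

The closest precedents for capacity-free feasibility are Woodworth et al. (2017), for equalized odds, and Cotter et al. (2019), for general expectation constraints. The latter require a feasibility margin that exceeds the generalization error of the class, and they obtain a slow rate for the loss. Hu et al. (2023) and Chzhen et al. (2025) enforce constraints by post-processing.

Multicalibration is due to Hébert-Johnson et al. (2018). See Collina et al. (2026) and Noarov and Roth (2026) for its sample complexity, and Ye and Li (2024) for censored data. The constraints in that literature hold for the true conditional law, whereas a KM constraint need not. Like Suttaket and Kok, we use the word for calibration of subpopulation mean curves, which is elsewhere called multiaccuracy.

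Our construction borrows several ideas.

- The primal step adapts Vovk's (1990) aggregating algorithm, using the link between mixability and the central condition (van Erven et al. 2015). Koren and Levy (2015) obtained fast rates for exp-concave losses with a regularizer.
- Modified weights that give high-probability bounds appear in Wintenberger (2017) and van der Hoeven et al. (2023). Aggregation based on an empirical net appears in Rakhlin et al. (2017).
- The dual step is Blackwell's (1956) approachability with an exponential potential. For related ways of avoiding Slater's condition see Sinha and Vaze (2024) and Yu et al. (2026). For unbounded online learning in high probability see Zhang and Cutkosky (2022).
- Scaling by a running maximum is the drawdown device of Grossman and Zhou (1993) and Dawid et al. (2011).

## 3. Background

### 3.1 Problem Setup

A record $(X,Y)$ consists of features $X\in\mathcal X$ and an outcome $Y=(T,\delta)$ in a known set $\mathcal Y\subseteq\{1,\dots,\tau\}\times\{0,1\}$. Here $T$ is the observed time, with $\delta=1$ for an event and $\delta=0$ for censoring.

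The subpopulations $G_1=\mathcal X,G_2,\dots,G_m$ are known, possibly overlapping, subsets of $\mathcal X$ with probabilities $\pi_i>0$. Let $\mathfrak D_i$ be the law of a record given $X\in G_i$, with expectation $\mathbb E_i$. Let $q_{i,t}=\mathfrak D_i(T\ge t)$.

A survival curve is a vector $s\in\mathbb R^\tau$ with $1=s_0\ge s_1\ge\dots\ge s_\tau\ge0$. A model $\phi$ maps features to survival curves. We equip $\mathbb R^\tau$ with $\langle a,b\rangle=\tau^{-1}\sum_ta_tb_t$ and the associated norm, gradient and distance.

### 3.2 Kaplan–Meier Estimator

In a cohort of $N$ records, let $k_r$ be the number with $T\ge r$, and let $e_r$ be the number of events at time $r$. With $0/0=0$, the KM curve is

$$K_N(t)=\prod_{r\le t}(1-\hat h_r),\qquad \hat h_r=e_r/k_r.$$

Its population version under $\mathfrak D_i$ is $S_i^\circ(t)=\prod_{r\le t}(1-h_r)$, where $h_r=\mathfrak D_i(T=r,\delta=1)/q_{i,r}$.

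The calibration error used by Suttaket and Kok is

$$C_i(\phi)=\mathbb E\,\Big\|\frac1{N_i}\sum_{j=1}^{N_i}\phi(X_j)-K_{N_i}\Big\|^2,$$

where the expectation is over one cohort of $N_i$ independent records from $\mathfrak D_i$. We also allow $N_i=\infty$, with $K_\infty=S_i^\circ$ and $C_i(\phi)=\|\mathbb E_i\phi-S_i^\circ\|^2$.

### 3.3 The DRSA Loss

The Deep Recurrent Survival Analysis loss (Ren et al. 2019) is

$$\ell(s,(t,1))=-\log(s_{t-1}-s_t)-\log(1-s_\tau),\qquad \ell(s,(t,0))=-\log s_t.$$

It is nonnegative and convex in $s$. Moreover $e^{-\ell(s,y)/2}$ is concave in $s$, being the geometric mean of two nonnegative affine functions.

Write $L(\phi)=\mathbb E_1\ell(\phi(X),Y)$. For a class of models $\mathcal H$, the problem of Suttaket and Kok is

$$P^*=\inf\{L(\phi):\ \phi\in\mathcal H,\ C_i(\phi)\le c_i\text{ for all }i\}. \tag{Primal-Opt}$$

The learner is given a parameterized class $\mathcal P\subseteq\mathcal H$, which need not be convex. All models in $\mathcal H$ take values in a known compact convex set $\Omega$ of curves on which $\ell\le B$. For $a,b\in\Omega$ put

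$$D(a,b)=\max_{y\in\mathcal Y}|\ell(a,y)-\ell(b,y)|\in[0,B].$$

## 4. Our ALUM Model

ALUM lets each candidate model change its prediction at any $x$, at a price $D$ that is charged to the loss. This flexibility lets large multipliers enforce calibration whatever the candidates are. The candidates are combined so that the cost of aggregation does not grow with the multipliers.

The data arrive in $2n$ rounds, and a round supplies at most one record to each subpopulation. For an ordinary training set, a round is one patient, who is supplied to every subpopulation containing that patient. Fix $\beta\in(0,1)$ and set

$$\iota=\log\big(24\,m\tau n(B+1)/\beta\big).$$

### 4.1 Targets and Candidates

Phase 1 uses the first $n$ rounds. Suppose subpopulation $i$ receives $\hat n_i$ records, of which $\hat k_{i,t}$ have $T\ge t$. Call $i$ *active* if $\hat n_i\ge(22\iota)^2$.

For active $i$, divide the records in order of arrival into as many cohorts of size $\min(N_i,\hat n_i)$ as possible. Let $\hat R_i(a)^2$ be the average of $\|a-K\|^2$ over their KM curves $K$. With a sufficiently large absolute constant $C_0$, define

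$$\eta_i=C_0\,\iota\Big(\frac1\tau\sum_t\frac1{\iota^2+\hat k_{i,t}+\hat n_i/N_i}\Big)^{1/2},\qquad 
\mathcal T_i=\Big\{a\in[0,1]^\tau:\hat R_i(a)\le\sqrt{c_i+2/N_i}+\eta_i\Big\}.$$

The *target* $\mathcal T_i$ is compact and convex. If it is empty, replace it by $[0,1]^\tau$.

Let $J=n$. The *pattern* of $\psi\in\mathcal P$ at $x$ is the vector $(\lfloor J\ell(\psi(x),y)/B\rfloor)_{y\in\mathcal Y}$. Call two models equivalent if their patterns agree at all $\hat n_1$ feature vectors supplied to $G_1$. The finite *candidate set* $\mathcal F$ contains one model from each equivalence class.

### 4.2 Primal–Dual Aggregation

Phase 2 uses the last $n$ rounds, indexed $j=1,\dots,n$. For active $i$ put

$$\alpha_i=\hat n_i^{-1/2},\qquad \sigma_i=22\iota\alpha_i\le1,\qquad \Phi_i(v)=\cosh(\alpha_i\|v\|),$$

and let $\mathcal T_i^+$ be the closed $\sigma_i$-neighborhood of $\mathcal T_i$. Let $\gamma=1/(2B+4)$.

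**Algorithm 1.** Start with $w_{1,\psi}=1$ for $\psi\in\mathcal F$ and $v_{1,i}=0$ for active $i$. For $j=1,\dots,n$:

1. *Multipliers.* Set $M_{j,i}=\max_{l\le j}\Phi_i(v_{l,i})$ and
$$\lambda_{j,i}=\frac{\nabla\Phi_i(v_{j,i})}{\sqrt{M_{j,i}}},\qquad \Lambda_j(x)=\frac1{3mn}\sum_{i\text{ active}}\mathbb I\{x\in G_i\}\lambda_{j,i}.$$
Choose $z_{j,i}\in\arg\max_{z\in\mathcal T_i^+}\langle\lambda_{j,i},z\rangle$.

2. *Costs.* Define $f_j(s;x,y)=\ell(s,y)+\langle\Lambda_j(x),s\rangle$ and
$$g_{j,\psi}(x,y)=\ell(\psi(x),y)+\min_{a\in\Omega}\big\{D(a,\psi(x))+\langle\Lambda_j(x),a\rangle\big\}.$$

3. *Model.* For every $x$, let $S_j(x)$ solve the convex program
$$\min_{s\in\Omega}\max_{y\in\mathcal Y}\sum_{\psi\in\mathcal F}w_{j,\psi}\,e^{(f_j(s;x,y)-g_{j,\psi}(x,y))/2}.$$
Put $u_{j,\psi}(x,y)=f_j(S_j(x);x,y)-g_{j,\psi}(x,y)$.

4. *Updates.* If round $j$ supplies $(X,Y)$ to $G_1$, set $w_{j+1,\psi}=w_{j,\psi}/(1-\gamma u_{j,\psi}(X,Y))$. If it supplies features $X$ to an active $G_i$, set $v_{j+1,i}=v_{j,i}+S_j(X)-z_{j,i}$. Variables that receive no record are unchanged.

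Return $\hat\phi=n^{-1}\sum_jS_j$.

## 5. Mathematical Proof

Proposition 1 reduces each KM constraint to the distance from a mean curve to its target. Proposition 2 bounds the Lagrangian regret independently of the multipliers. Proposition 3 shows that the multipliers can lose little, and that they gain exponentially when a target is missed. Theorem 1 combines the three.

### 5.1 Notation

1. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.
2. $\mathbb E_i$ integrates over a fresh record. $\mathbb E^j$ conditions on Phase 1 and on the rounds of Phase 2 before $j$.
3. Ties in convex programs are broken by least norm. We make the usual measurability conventions for $\mathcal P$.
4. *Bernstein's inequality* (Pinelis 1994, Theorem 3.4) is used in the following form. Suppose martingale differences in a Euclidean space have norms at most $a$, and their conditional second moments sum to at most $V$. Then their sum has norm above $z$ with probability at most $2\exp(-z^2/(2V+2az/3))$. In particular, its norm is at most $\sqrt{2V\iota}+a\iota$ with probability at least $1-2e^{-\iota}$.
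5. *Chernoff's bound* says that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.

### 5.2 Mathematical Proof of Theorem 1

**Assumption 1.** Primal-Opt has a feasible point. The models in $\mathcal H$ take values in $\Omega$, on which $\ell\le B$.

**Assumption 2.** The loss class has pseudo-dimension at most $d\ge1$. That is, the sets $\{(x,y,z):\ell(\psi(x),y)\ge z\}$, $\psi\in\mathcal P$, have VC dimension at most $d$.

**Assumption 3.** The $2n$ rounds are independent and identically distributed. A round supplies a record to subpopulation $i$ with probability $p_i>0$, and given that it does, the record has law $\mathfrak D_i$. Dependence within a round is arbitrary. We write $n_i=np_i$.

A single training set of $2n$ patients satisfies Assumption 3 with $p_i=\pi_i$. Independent samples of sizes $\mathcal N_iN_i$ are also covered. Take $n=\max_i\mathcal N_iN_i$ and release records by coin flips so that $n_i=\mathcal N_iN_i/4$. Sample $i$ then runs out with probability at most $e^{-\mathcal N_iN_i/6}$, which is added to the failure probability.

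**Definition 1.** The *benchmark* $A^*$ and the *effective sample size* $\bar n_i$ are given by

$$A^*=\inf_{\psi\in\mathcal P,\ \phi\in\mathcal H\text{ feasible}}\big\{L(\psi)+\mathbb E_1D(\phi(X),\psi(X))\big\},\qquad 
\frac1{\bar n_i}=\frac1\tau\sum_{t=1}^\tau\frac1{1+n_iq_{i,t}+n_i/N_i}.$$

Taking $\phi=\psi$ shows that $A^*$ is at most the loss of any feasible member of $\mathcal P$. If $\mathcal P=\mathcal H$, then $A^*=P^*$.

**Proposition 1.** *Under Assumptions 1 and 3, the following holds with probability at least $1-7m\tau e^{-\iota}$. Every inactive $i$ has $n_i\lesssim\iota^2$. For every active $i$:*

*(a) $\hat n_i/2\le n_i\le3\hat n_i$ and $\eta_i\lesssim\iota/\sqrt{\bar n_i}$.*

*(b) Every model with $C_i(\phi)\le c_i$ has $\mathbb E_i\phi\in\mathcal T_i$.*

*(c) Every model satisfies $C_i(\phi)\le c_i+2\sqrt{c_i}\,z+5z^2+5/N_i$, where $z=\operatorname{dist}(\mathbb E_i\phi,\mathcal T_i)+2\eta_i$.*

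*Proof.* We use Lemmas 1 and 3, which are proved below. By Bernstein's inequality, outside an event of probability $2m\tau e^{-\iota}$,

$$|\hat k_{i,t}-n_iq_{i,t}|\le n_iq_{i,t}/2+2\iota\quad\text{for all }i,t.$$

The case $t=1$ gives the claims about $n_i$. For active $i$ it follows that

$$\iota^2+\hat k_{i,t}+\hat n_i/N_i\asymp\iota^2+n_iq_{i,t}+n_i/N_i, \tag{2}$$

which gives the bound on $\eta_i$.

Let $R_i(a)=(\mathbb E\|a-K_{N_i}\|^2)^{1/2}$. Apply Lemma 3 to every active $i$ and every $t$, at a further cost of $5m\tau e^{-\iota}$ in probability. The error in that lemma is also at most $1$. Hence the error in coordinate $t$ is at most a constant times $\iota$ divided by the square root of either side of (2). For $C_0$ large enough, the triangle inequality gives

$$\sup_{a\in[0,1]^\tau}|\hat R_i(a)-R_i(a)|\le\eta_i.$$

If $C_i(\phi)\le c_i$, Lemma 1 gives $R_i(\mathbb E_i\phi)^2\le c_i+2/N_i$. This proves (b). By Assumption 1, it also shows that the target was not empty.

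The function $R_i$ is 1-Lipschitz, so for any model Lemma 1 gives

$$C_i(\phi)\le\big(\sqrt{c_i+2/N_i}+z\big)^2+9/(4N_i).$$

Expanding the square and using $2z\sqrt{2/N_i}\le4z^2+1/(2N_i)$ proves (c). ∎

In the next three lemmas the index $i$ is dropped.

**Lemma 1.** *For every model $\phi$,*

$$-\frac2N\le C(\phi)-\mathbb E\|\mathbb E\phi-K_N\|^2\le\frac9{4N}.$$

*Proof.* The case $N=\infty$ is the definition. Otherwise fix a cohort and a time $t$. Let $\Delta_j$ be the increase in $K_N(t)$ when record $j$ is deleted. We first show that

$$\sum_j(\Delta_j)_+\le1,\qquad\sum_j(\Delta_j)_-\le1. \tag{3}$$

Consider the factor $1-\hat h_r$. If $e_r=0$, no deletion changes it. Suppose $e_r\ge1$.

- Deleting one of the $e_r$ events raises the factor by at most $1/k_r$.
- Deleting one of the other $k_r-e_r\le k_r-1$ records at risk lowers it by $e_r/(k_r(k_r-1))$.

Summed over $j$, the increases of this factor total at most $\hat h_r$, and so do its decreases.

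Put $P_r=\prod_{r'\le t,\,r'\ne r}(1-\hat h_{r'})$. By telescoping, $(\Delta_j)_-$ is at most the sum over $r\le t$ of $P_r$ times the decrease of factor $r$. The corresponding bound holds for $(\Delta_j)_+$, because a deletion raises at most one factor. Both sums in (3) are therefore at most $\sum_{r\le t}\hat h_rP_r$. This is the probability of exactly one success in independent trials with success probabilities $\hat h_r$, so (3) holds.

By symmetry, $\mathbb E(\Delta_1)_\pm\le1/N$. Let $Z_t=\phi(X_1)_t\in[0,1]$ have mean $\mu$. The KM curve without record 1 is independent of $Z_t$, so

$$|\operatorname{Cov}(Z_t,K_N(t))|=|\mathbb E(Z_t-\mu)\Delta_1|\le\frac{1-\mu}N+\frac\mu N=\frac1N.$$

The difference in the lemma equals $\tau^{-1}\sum_t[\operatorname{Var}(Z_t)/N-2\operatorname{Cov}(Z_t,K_N(t))]$, and $\operatorname{Var}(Z_t)\le1/4$. ∎

The next bound follows from the classical Duhamel and martingale argument (Gill and Johansen 1990). We include the proof for completeness.

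**Lemma 2.** *For finite $N$ and $z\ge0$, $\ \mathbb P(|K_N(t)-S^\circ(t)|>z)\le3e^{-Nq_tz^2/8}$.*

*Proof.* We may assume $z\le1$ and $q_t>0$. Telescoping gives

$$S^\circ(t)-K_N(t)=\sum_{r\le t}K_N(r-1)(\hat h_r-h_r)\prod_{r<r'\le t}(1-h_{r'}).$$

Multiply term $r$ by $\mathbb I\{k_r\ge Nq_t/2\}$. Since $k_r\ge k_t$, this changes the sum with probability at most $e^{-Nq_t/8}$.

For $r=1,2,\dots$, reveal one at a time whether each record at risk has an event at $r$, and then reveal the censorings at $r$. Each event indicator is conditionally Bernoulli$(h_r)$. The modified sum is thus a martingale with increments bounded by $2/(Nq_t)$. Its conditional variances sum to at most

$$\frac2{Nq_t}\sum_{r\le t}h_r\prod_{r<r'\le t}(1-h_{r'})\le\frac2{Nq_t}.$$

Bernstein's inequality bounds its tail by $2e^{-3Nq_tz^2/16}$. ∎

**Lemma 3.** *Fix $t$ and condition on $\hat n\ge1$. Let $R_t(a)^2=\mathbb E(a-K_N(t))^2$. Let $\hat R_t(a)^2$ be the average of $(a-K(t))^2$ over the Phase 1 cohorts. With probability at least $1-5e^{-\iota}$,*

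$$\sup_{a\in[0,1]}|\hat R_t(a)-R_t(a)|\lesssim\iota/\sqrt{\hat nq_t+\hat n/N}.$$

*Proof.* Given $\hat n$, the records are independent with law $\mathfrak D$.

Suppose first that $N>\hat n$, so there is one cohort of size $\hat n$. The claim is trivial unless $\hat nq_t\ge1$. The left side is at most

$$|K_{\hat n}(t)-S^\circ(t)|+\big(\mathbb E(K_N(t)-S^\circ(t))^2\big)^{1/2}.$$

By Lemma 2, this is $O(\sqrt{\iota/(\hat nq_t)})$ with probability at least $1-3e^{-\iota}$.

Now suppose $N\le\hat n$, so there are $k\ge\hat n/(2N)$ cohorts of size $N$. Put $b=\min\{1,4\sqrt{\iota/(Nq_t)}\}$. Let $U=K_N(t)$ if $|K_N(t)-S^\circ(t)|\le b$, and let $U=S^\circ(t)$ otherwise.

By Lemma 2, $\mathbb P(U\ne K_N(t))\le3e^{-2\iota}$. Replacing $K_N(t)$ by $U$ therefore changes $R_t$ by at most $\sqrt3e^{-\iota}\le1/n$. It changes none of the $k$ observations, except with probability $3ne^{-2\iota}\le e^{-\iota}$.

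Let $\mu$ and $V\le b^2$ be the mean and variance of $U$. Let $\hat\mu$ and $\tilde V$ be the sample averages of $U$ and $(U-\mu)^2$. Since $|U-\mu|\le2b$, Bernstein's inequality gives, with probability at least $1-4e^{-\iota}$,

$$|\hat\mu-\mu|\lesssim b\sqrt{\iota/k},\qquad|\tilde V-V|\lesssim b\sqrt{V\iota/k}+b^2\iota/k.$$

(For $k<\iota$ the first bound is deterministic.) The sample variance $\hat V=\tilde V-(\hat\mu-\mu)^2$ therefore satisfies $|\hat V^{1/2}-V^{1/2}|\lesssim b\sqrt{\iota/k}$.

After the replacement, $R_t(a)$ and $\hat R_t(a)$ are the Euclidean lengths of $(a-\mu,V^{1/2})$ and $(a-\hat\mu,\hat V^{1/2})$. They differ by $O(b\sqrt{\iota/k})$ uniformly in $a$, which is the claimed order. ∎

**Proposition 2.** *Under Assumptions 1 and 3, condition on Phase 1.*

*(a) For all $j$, $x$ and $a\in\Omega$, $\ \langle\Lambda_j(x),S_j(x)-a\rangle\le2B$.*

*(b) Fix $\psi\in\mathcal F$ and $\phi\in\mathcal H$. With probability at least $1-\beta/4$,*

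$$\frac1n\sum_j\Big[L(S_j)+\mathbb E_1\langle\Lambda_j,S_j-\phi\rangle\Big]\le L(\psi)+\mathbb E_1D(\phi,\psi)+\frac{(2B+4)\log(4|\mathcal F|/\beta)}{n_1}.$$

*Proof.* Suppose inductively that the weights at round $j$ are positive, and fix $x$. If $a_\psi$ attains the minimum in Step 2, then $g_{j,\psi}(x,y)\ge f_j(a_\psi;x,y)$ for every $y$. Lemma 4 below therefore gives

$$\sum_\psi w_{j,\psi}\,e^{u_{j,\psi}(x,y)/2}\le\sum_\psi w_{j,\psi}\quad\text{for every }y. \tag{4}$$

Let $b=\min_{a\in\Omega}\langle\Lambda_j(x),a\rangle$. Every $g_{j,\psi}(x,y)$ lies in $[b,b+2B]$. By (4), for each $y$ some $u_{j,\psi}(x,y)$ is nonpositive, so $f_j(S_j(x);x,y)\le b+2B$. This proves (a). It also shows that $u_{j,\psi}\le2B$ for *all* $\psi$, so the weights stay positive.

For $u\le2B$ we have

$$\frac u{1-\gamma u}\le2(e^{u/2}-1).$$

Indeed, if $0\le u\le2B$, then $\gamma\le1/(u+4)$, and the left side is at most $u+u^2/4$. If $u<0$, the left side is at most $u/(1-u/4)$, and $e^{u/2}\ge(1+u/4)/(1-u/4)$.

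Hence $1/(1-\gamma u)\le1+2\gamma(e^{u/2}-1)$. By (4), the total weight never increases, so $w_{n+1,\psi}\le|\mathcal F|$.

Let $\bar u_j=\mathbb E_1u_{j,\psi}(X,Y)$. Then

$$\mathbb E^j[w_{j,\psi}/w_{j+1,\psi}]=1-\gamma p_1\bar u_j\le e^{-\gamma p_1\bar u_j}.$$

So $\exp(\gamma p_1\sum_j\bar u_j)/w_{n+1,\psi}$ has mean at most one. By Markov's inequality, $\gamma p_1\sum_j\bar u_j\le\log(4|\mathcal F|/\beta)$ with probability at least $1-\beta/4$. Finally, taking $a=\phi(x)$ in Step 2 shows that

$$\bar u_j\ge L(S_j)+\mathbb E_1\langle\Lambda_j,S_j-\phi\rangle-L(\psi)-\mathbb E_1D(\phi,\psi).$$

This proves (b). ∎

**Lemma 4.** *Let $\Lambda\in\mathbb R^\tau$ be arbitrary and let $f(s,y)=\ell(s,y)+\langle\Lambda,s\rangle$. For any finitely many $a_k\in\Omega$ and any probability vector $(w_k)$, there is $s\in\Omega$ such that*

$$\sum_kw_ke^{(f(s,y)-f(a_k,y))/2}\le1\quad\text{for all }y\in\mathcal Y.$$

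*Proof.* The sum is convex and continuous in $s$. By the minimax theorem, it suffices to satisfy the inequality in expectation under any given distribution $Q$ of $y$. Let $s$ minimize $\mathbb E_Qf(\cdot,y)$ over $\Omega$. For $a\in\Omega$, concavity of $e^{-\ell/2}$ and then first-order optimality give

$$\mathbb E_Qe^{(\ell(s,y)-\ell(a,y))/2}\le1-\tfrac12\langle\mathbb E_Q\nabla\ell(s,y),a-s\rangle\le1+\tfrac12\langle\Lambda,a-s\rangle\le e^{\langle\Lambda,a-s\rangle/2}.$$

Thus $\mathbb E_Qe^{(f(s,y)-f(a,y))/2}\le1$. Average this over $a=a_k$. ∎

**Lemma 5.** *Under Assumptions 1–3, let $\Gamma=(4\tau nJ+1)^d$. Then $|\mathcal F|\le\Gamma$. Suppose $n_1\ge8\log(8/\beta)$ and fix $\psi_0\in\mathcal P$. With probability at least $1-\beta/4$, some $\psi\in\mathcal F$ satisfies*

$$\mathbb E_1D(\psi,\psi_0)\lesssim B/J+B\log(2\Gamma/\beta)/n_1.$$

*Proof.* The patterns at $2n$ points are determined by $4\tau nJ$ threshold indicators. By Sauer's lemma they take at most $\Gamma$ joint values.

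We use the double sampling bound of Blumer et al. (1989). If a family of sets cuts at most $\Gamma$ subsets from any $2k$ points, then with probability $1-\beta'$ every member that misses $k$ independent sample points has probability $O(\log(2\Gamma/\beta')/k)$.

Apply this with $k=\hat n_1$ and $\beta'=\beta/8$ to the sets on which the patterns of $\psi$ and $\psi_0$ differ. By Chernoff's bound, $\hat n_1\ge n_1/2$ with probability at least $1-\beta/8$. Take $\psi$ to be the representative of $\psi_0$ in $\mathcal F$. Then $D\le B/J$ where the patterns agree, and $D\le B$ elsewhere. ∎

**Proposition 3.** *Under Assumptions 1 and 3, condition on a Phase 1 outcome for which Proposition 1 holds. Fix an active $i$ and $b\in\mathcal T_i$, and let $M=\max_{j\le n+1}\Phi_i(v_{j,i})$. With probability at least $1-(n+2)e^{-\iota}$,*

$$\sum_j\langle\lambda_{j,i},\mathbb E_iS_j-b\rangle\ge\tfrac12\sqrt M-3n, \tag{5}$$

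$$\operatorname{dist}(\mathbb E_i\hat\phi,\mathcal T_i)\lesssim(\iota+\log M)/\sqrt{n_i}. \tag{6}$$

*Proof.* Drop the index $i$ from the variables of the algorithm and from $p_i$. Write $\Phi_j=\Phi(v_j)$ and $M_{n+1}=M$. Let $I_j$ indicate that round $j$ supplies a record to $G_i$. The step $o_j=v_{j+1}-v_j$ satisfies

$$\|o_j\|\le2I_j,\qquad \bar o_j:=\mathbb E^jo_j=p(\mathbb E_iS_j-z_j).$$

*Concentration.* The Hessian of $\Phi$ has norm at most $\alpha^2\Phi$. Also $\log\Phi$ is $\alpha$-Lipschitz, and $\alpha\le1/22$. Therefore

$$\Phi_{j+1}-\Phi_j\le\langle\nabla\Phi(v_j),o_j\rangle+4\alpha^2\Phi_jI_j,\qquad|\Phi_{j+1}-\Phi_j|\le3\alpha\Phi_jI_j.$$

Define

$$\zeta_j=\frac{\Phi_{j+1}-\Phi_j}{M_j},\qquad\xi_j=\frac{\langle\nabla\Phi(v_j),\bar o_j\rangle+p\sigma\alpha\Phi_j}{M_j}.$$

Since $\Phi_j\le M_j$ and $(4+18\iota)\alpha\le\sigma\le1$, we have $|2\iota\zeta_j|\le1$ and $\mathbb E^j\zeta_j+2\iota\,\mathbb E^j\zeta_j^2\le\xi_j$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives $\mathbb E^je^{2\iota(\zeta_j-\xi_j)}\le1$.

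By Markov's inequality and a union bound, with probability at least $1-ne^{-\iota}$,

$$\sum_{j=l}^n(\zeta_j-\xi_j)\le\tfrac12\quad\text{for every }l\le n.$$

Multiply by $\sqrt{M_l}-\sqrt{M_{l-1}}\ge0$, where $M_0=0$, and sum over $l$. This gives

$$\sum_j\sqrt{M_j}\,(\zeta_j-\xi_j)\le\tfrac12\sqrt M. \tag{7}$$

*Gain of the multipliers.* Let $U_j=\Phi_j/\sqrt{M_j}+\sqrt{M_j}$. Then

$$U_{j+1}\le\Phi_{j+1}/\sqrt{M_j}+\sqrt{M_j}=U_j+\sqrt{M_j}\,\zeta_j.$$

The first step is an equality if $M_{j+1}=M_j$, and it is the AM–GM inequality if $M_{j+1}=\Phi_{j+1}$. Since $U_1=2$, we get $\sum_j\sqrt{M_j}\zeta_j\ge\sqrt M-2$. Together with (7),

$$\sum_j\sqrt{M_j}\,\xi_j\ge\tfrac12\sqrt M-2.$$

The ball of radius $\sigma$ around $b$ lies in $\mathcal T^+$. By the choice of $z_j$,

$$\langle\nabla\Phi(v_j),z_j-b\rangle\ge\sigma\|\nabla\Phi(v_j)\|\ge\sigma\alpha(\Phi_j-1).$$

Hence $\sqrt{M_j}\,\xi_j\le p\langle\lambda_j,\mathbb E_iS_j-b\rangle+p$. Sum over $j$, divide by $p$, and use $1\le1/p\le n$. This proves (5).

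*Distance to the target.* Let $\bar z=n^{-1}\sum_jz_j\in\mathcal T^+$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,

$$n_i\|\mathbb E_i\hat\phi-\bar z\|=\Big\|\sum_j\bar o_j\Big\|\le\|v_{n+1}\|+\sqrt{8n_i\iota}+4\iota.$$

We have $\|v_{n+1}\|\le\log(2M)/\alpha$, $\operatorname{dist}(\bar z,\mathcal T)\le\sigma$ and $\alpha\asymp n_i^{-1/2}$. This proves (6). ∎

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1–3, let $\epsilon_i=(\iota+\log(1/\pi_i))/\sqrt{\bar n_i}$. With probability at least $1-\beta$, the output of ALUM satisfies*

$$L(\hat\phi)\le A^*+O\Big((B+1)\,\frac{d\log(2\tau n)+\log(2/\beta)}{n_1}\Big), \tag{8}$$

$$C_i(\hat\phi)\le c_i+O\big(\sqrt{c_i}\,\epsilon_i+\epsilon_i^2\big)+\frac5{N_i}\qquad(i=1,\dots,m). \tag{9}$$

*Inequality (9) holds for every nonempty $\mathcal P$, without Assumption 2.*

*Proof.* Fix $\psi_0\in\mathcal P$ and a feasible $\phi\in\mathcal H$ that attain $A^*$ to within $1/n$. By Proposition 1(b), we may apply Proposition 3 to each active $i$ with $b=\mathbb E_i\phi$. Write $M^{(i)}$ for its $M$. The two propositions fail with total probability at most $m(7\tau+n+2)e^{-\iota}\le\beta/2$.

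Define

$$\Xi=\frac1n\sum_j\mathbb E_1\langle\Lambda_j,S_j-\phi\rangle=\frac1{3mn^2}\sum_{i\text{ active}}\pi_i\sum_j\langle\lambda_{j,i},\mathbb E_iS_j-\mathbb E_i\phi\rangle.$$

Inequality (5) and Proposition 2(a) give

$$\frac1{6mn^2}\sum_{i\text{ active}}\pi_i\sqrt{M^{(i)}}-\frac1n\ \le\ \Xi\ \le\ 2B. \tag{10}$$

*Feasibility.* By (10), every active $i$ has $\sqrt{M^{(i)}}\le6mn^2(2B+1)/\pi_i\le e^{2\iota}/\pi_i$. Since $\bar n_i\le1+2n_i$, inequality (6) yields $\operatorname{dist}(\mathbb E_i\hat\phi,\mathcal T_i)\lesssim\epsilon_i$. Parts (a) and (c) of Proposition 1 now give (9). For inactive $i$ we have $\epsilon_i\gtrsim1$, and (9) follows from $C_i\le1$.

*Near-optimality.* Since $L\le B$, we may assume $n_1\ge8\log(8/\beta)$. Take $\psi$ from Lemma 5 and apply Proposition 2(b). These two steps fail with total probability at most $\beta/2$. By (10), $\Xi\ge-1/n$, so convexity of $L$ gives

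$$L(\hat\phi)\le L(\psi)+\mathbb E_1D(\phi,\psi)+\frac{(2B+4)\log(4\Gamma/\beta)}{n_1}+\frac1n.$$

The first two terms sum to at most $A^*+1/n+2\mathbb E_1D(\psi,\psi_0)$. Since $J=n\ge n_1$ and $\log\Gamma\lesssim d\log(2\tau n)$, Lemma 5 gives (8). ∎

## 6. Discussion of Results

### 6.1 Comparison with the Earlier Theorem

**Approximation.** Suttaket and Kok assume that every $\phi\in\mathcal H$ has a $\psi\in\mathcal P$ whose hazards are within $\nu$ of its own. Their Lipschitz estimates give $D(\phi(x),\psi(x))\le H\nu$ and $|C_i(\phi)-C_i(\psi)|\le(\tau+1)\nu$. The first estimate alone yields

$$A^*\le P^*+2H\nu,$$

which involves no multiplier.

Under their convexity and strict feasibility assumptions, we may instead approximate a solution of the problem with tolerances $c_i-(\tau+1)\nu$. Its multipliers are $\tilde\mu^*$, so its value is at most $P^*+\|\tilde\mu^*\|_1(\tau+1)\nu$. The approximant is feasible for Primal-Opt. Hence $A^*-P^*$ also never exceeds the first two terms of (1).

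**The loss.** Inequality (1) concerns a dual value, whereas (8) bounds the loss of the returned model from above. If $\mathcal H$ consists of all models with values in $\Omega$, then $\hat\phi\in\mathcal H$. Any Lagrange multiplier $\mu^*$ for Primal-Opt then gives the reverse bound $L(\hat\phi)\ge P^*-\sum_i\mu_i^*(C_i(\hat\phi)-c_i)$.

**The notion of dimension.** Suttaket and Kok cite Vapnik's dimension, which uses one common threshold rather than a threshold for each point. If only that dimension is bounded by $d$, Lemma 5 holds with $\Gamma=(4\tau n+1)^{dJ}$. Choosing $J=\lceil\sqrt{n_1/(d\log(2\tau n))}\rceil$ replaces $d\log(2\tau n)/n_1$ in (8) by its square root. This bound is still free of the multipliers and the subpopulation sizes, and (9) is unchanged.

**Many cohorts.** Since $\bar n_i\ge n_i/N_i\asymp\mathcal N_i$, the violation in (9) is $\tilde O(\mathcal N_i^{-1/2})+5/N_i$ under arbitrary censoring. The last term dominates $\sqrt{d/\mathcal N_i}$ only when $\mathcal N_i\gtrsim dN_i^2$. Example 4 shows that a capacity-free bound cannot omit it.

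In that regime a simpler variant keeps the earlier feasibility rate together with the fast rate for the loss. Under the assumptions of Suttaket and Kok, half of the cohorts estimate each $C_i$ uniformly over $\mathcal P$ to within some $\rho_i'\asymp\rho_i$, with high probability. Discard the models for which some estimate exceeds $c_i+\rho_i'$. Run ALUM on the remaining data with $\Lambda_j=0$, taking $S_j$ to be the weighted mean of the candidates. This choice satisfies (4) by concavity.

The output is a mixture of retained models, so convexity gives $C_i\le c_i+2\rho_i'$. Proposition 2 and Lemma 5 give (8), with the best feasible loss in $\mathcal P$ as the benchmark.

### 6.2 Examples

In these lower bounds the learner sees $n$ independent records, $\mathcal H=\mathcal P$, and $B=\log16$. Except in Example 2, it may return any model.

**Example 1: the calibration rate.** *Let $m=1$, $n\ge N$, $c\le1/1600$ and $2/(cN)\le q\le1$. For every learner there is a feasible instance with $d=1$ and $\bar n_1\asymp nq$ on which, with probability at least $1/4$,*

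$$L(\hat\phi)>P^*+\tfrac1{160}\sqrt{q/n}\qquad\text{or}\qquad C_1(\hat\phi)>c+\tfrac1{25}\sqrt{c/(nq)}.$$

The first alternative contradicts (8) once $nq\gg\log^2n$. So the leading term of (9) is sharp up to logarithms. Taking $c$ fixed and $q=2/(cN)$ shows that heavy censoring can force the rate $\mathcal N^{-1/2}$.

*Proof.* Let $\tau=2$, with no features. The outcomes $(1,0)$, $(2,1)$ and $(2,0)$ have probabilities $1-q$, $q\theta$ and $q(1-\theta)$. Take $\theta_\pm=1/2\pm\Delta$, where $\Delta=1/(8\sqrt{nq})\le\sqrt c$. Let $\mathcal P=\{(1,1-a):a\in[1/4,3/4]\}$.

Raising the first coordinate of any output to $1$ lowers both $L$ and $C_1$. We may therefore write the output as $(1,1-\hat a)$. For such curves the loss and the calibration error are

$$L_\pm(a)=-q[2\theta_\pm\log a+(1-\theta_\pm)\log(1-a)],$$

$$C_\pm(a)=\tfrac12[(1-\omega)a^2+\omega(a-\theta_\pm)^2+\theta_+\theta_-\chi].$$

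Here $\omega=\mathbb P(k>0)$ and $\chi=\mathbb E[\mathbb I\{k>0\}/k]$ for $k\sim\mathrm{Bin}(N,q)$. We have $1-\omega\le1/(Nq)\le c/2$ and $\chi\le\mathbb E[2/(k+1)]\le c$. Thus $C_\pm(\theta_\pm)\le3c/8$, and both instances are feasible.

The larger root $a_+$ of $C_+(a)=c$ satisfies $\sqrt c\le a_+-\theta_+\le2\sqrt c$, so $a_+<0.6$. On $(0,0.6]$ we have $L_+'\le-0.4q$. Hence $\hat a<a_+-\Delta/8$ gives the first alternative under $\theta_+$.

Next, $C_-(a_+)=c+2\omega\Delta(a_+-1/2)\ge c+\Delta\sqrt c$, and $0\le C_-'(a_+)\le5\sqrt c$. By convexity, $\hat a\ge a_+-\Delta/8$ gives $C_-(\hat a)\ge c+3\Delta\sqrt c/8$. This is the second alternative under $\theta_-$.

The two sample laws have Kullback–Leibler divergence at most $4nq\Delta^2/(\theta_+\theta_-)\le17/64$. By Pinsker's inequality their total variation distance is below $1/2$. So one of the two failures has probability at least $1/4$. ∎

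In the remaining examples $\tau=1$, so a model predicts one survival probability and $K_N$ is the fraction of survivors. The instances depend on hidden independent fair bits $b_1,\dots,b_d$. A lower bound on average over the bits holds for some fixed choice of them.

**Example 2: staying in the class.** *For $d\le n$, there is a feasible instance with $N_2=d$ and $c_2=1/d$ on which a learner that returns a mixture of members of $\mathcal P$ has $C_2\ge1/256$ with probability at least $1/8$.*

On this instance ALUM has $C_2\lesssim\log^2(2n/\beta)/d$.

*Proof.* Let $X=(l,b_l)$ with probability $1/(2n)$ for each $l\le d$, and let $X=0$ otherwise. Put $G_2=\{X\ne0\}$ and $c_1=1$. Everyone survives with probability $1/4$.

Let $\mathcal P$ consist of the models with values in $[1/4,3/4]$ such that $\phi(0)=1/4$ and $\phi(l,0)+\phi(l,1)=1$. This class is convex. Its pseudo-dimension is at most $d$, since all losses at a given $l$ are monotone in one scalar. The model that equals $1/4$ on the support has $C_2=3/(16d)$, so it is feasible.

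Each $l$ is unobserved with probability at least $1/2$, and then $\hat\phi(l,b_l)$ has conditional mean $1/2$. So $Z=\mathbb E_2\hat\phi-1/4\in[0,1/2]$ has mean at least $1/8$. Hence $Z\ge1/16$ with probability at least $1/8$. Finally, $C_2\ge Z^2$. ∎

**Example 3: the loss rate.** *For $d\le n$, an excess loss of order $d/n$ is unavoidable with probability at least $1/8$, even when $m=1$ and $c_1=1$.*

*Proof.* This is the standard argument. Let $X=l$ with probability $1/(2n)$ for $l\le d$, with event probability $1/7$ or $3/5$ according to $b_l$. Otherwise let $X=0$, with event probability $1/3$. Let $\mathcal P$ consist of the models with values in $[1/4,3/4]$ and $\phi(0)=1/2$.

At event probability $\theta$, the loss is minimized by predicting event probability $2\theta/(1+\theta)$. In the three cases this is $1/4$, $3/4$ and $1/2$, so $\mathcal P$ contains the pointwise optimum.

Count the points $l$ at which the output is not strictly on the correct side of $1/2$. The count has mean at least $d/4$, so it is at least $d/8$ with probability at least $1/8$. Each such point costs at least a constant times $1/n$. ∎

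**Example 4: the term $1/N$.** *For any $n$, any finite $N$ and $d\ge4n$, a violation of $1/(16N)$ is unavoidable with probability at least $1/16$.*

*Proof.* Let $m=1$, and use the class of Example 2. Let $X=(l,b)$ be uniform on $\{1,\dots,d\}\times\{0,1\}$, with survival indicator $Z=\mathbb I\{b=b_l\}$. The model $1/4+Z/2$ is feasible for $c_1=1/(16N)$. Every model satisfies

$$C_1(\phi)=(\mathbb E(\phi-Z))^2+\operatorname{Var}(\phi-Z)/N\ge\mathbb E(\phi-Z)^2/N.$$

At least three quarters of the indices $l$ are unobserved. So $\mathbb E_1(\hat\phi-Z)^2\in[0,1]$ has mean at least $3/16$, and it is at least $1/8$ with probability at least $1/16$. ∎

## 7. Practical Implications

Theorem 1 separates two design choices. Enlarging the model class does not weaken the calibration guarantee of any subpopulation. Adding a subpopulation may raise the benchmark $A^*$, but it does not raise the statistical error in the loss.

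Few patients need to remain under observation at the horizon. For example, if $q_{i,t}\gtrsim(\tau-t+1)/\tau$, then $\bar n_i\gtrsim n_i/\log(2\tau)$.

The theorem also covers exact calibration, for which no strictly feasible model can exist. Take $N_i=\infty$ and $c_i=0$. If $\mathcal H$ contains an exactly calibrated model, then (9) gives $\|\mathbb E_i\hat\phi-S_i^\circ\|\lesssim\epsilon_i$ for every $i$.

The curve $S_i^\circ$ is the true survival curve of $G_i$ when $q_{i,\tau}>0$ and censoring is independent of the event time within $G_i$. Otherwise the KM reference may be biased, and calibrating to it inherits that bias.

## 8. Conclusion and Future Work

We have shown that KM-constrained survival analysis can be learned from one training set. The loss converges at a fast rate, and the calibration error is independent of the model class.

The guarantee is statistical, and we report no experiments. The candidate set can be exponential in $d$, and the output is an average of corrected predictions rather than one network. A fixed list of pretrained networks can serve as $\mathcal P=\mathcal F$. The same proof then gives (8) with $\log|\mathcal F|$ in place of $d\log(2\tau n)$, and only $\tau$-dimensional convex programs are needed.

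It remains open whether the same rates can be reached with polynomially many calls to a training oracle. The optimal logarithmic factors are also unknown.
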